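# Restoring Exchangeability in Semi-Supervised Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised two-sample testing, the covariates of the two groups may have different laws under the null, so the data cannot be permuted. We ask how much data must be given up to recover exact resampling inference. We construct copies of the whole dataset, covariates included, that are exactly exchangeable with a slightly thinned original under every null distribution. They give an exactly uniform p-value for any statistic, built from any regression method. With sample sizes of order $n$, deleting $r$ observations preserves the local power of all regular statistics whenever $r/\sqrt n\to\infty$. We prove that this condition is necessary for every resampling scheme. If one set of copies must serve all witness functions on a partition with $d$ cells, the threshold becomes $\sqrt{nd}$.

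## 1 INTRODUCTION

Permutation is the standard way to calibrate a kernel two-sample test (Gretton et al., 2012). It produces datasets that are exchangeable with the observed one under the null. The analyst can then use any statistic, however complicated, and still obtain an exact level.

Lee, Shekhar and Kim (2026) recently introduced a semi-supervised version of the problem. The responses $X$ and $Y$ come with covariates $V$ and $W$, and further unlabeled covariates are available. The null $P_X=P_Y$ leaves the covariates unrestricted, so exchanging observations between the groups is invalid. Their xssMMD test therefore uses a normal approximation, justified through sample splitting and consistent regression estimates.

We ask whether some other operation can take the place of permutation, and at what price. We measure the price by the number of observations that must be deleted before the remaining data admit useful exchangeable copies. In the supervised problem this number is zero. We show that in the semi-supervised problem its threshold is $\sqrt n$.

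### 1.1 Contributions

**Exact resampling.** We give a scheme whose output is exchangeable under every null and at every sample size (Theorem 2.2). It needs no smoothness or moment conditions, and no assumption on the learner.

**Power analysis.** A finite-sample bound shows that the copies redraw the fluctuations of semi-supervised mean differences (Theorem 2.3). Hence one scheme, deleting slightly more than $\sqrt n$ observations, preserves the local power of every regular statistic (Theorem 3.2). Examples are xssMMD and a semi-supervised MMD that does not split off a witness sample.

**Matching lower bounds.** Every exact scheme that deletes $o(\sqrt n)$ observations is powerless against local alternatives that a simple mean comparison detects. Deleting $O(\sqrt n)$ observations still forces a loss. For copies that must serve all witnesses on $d$ cells, the threshold is $\sqrt{nd}$ (Theorem 4.1).

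### 1.2 Related Work

**Semi-Supervised Testing.** Lee et al. (2026) combine the cross-MMD statistic of Shekhar et al. (2022) with semi-supervised mean estimation (Zhang et al., 2019). Their guarantees are asymptotic. Tenzer et al. (2026) develop betting tests under label shift or concept shift, neither of which we assume.

**Resampling Without Invariance.** Studentized permutation tests are only asymptotically valid when exchangeability fails (Chung and Romano, 2013). Dutz and Zhang (2025) show that hypotheses about a mean admit no group-based randomization test. Approximate co-sufficient sampling (Barber and Janson, 2022; Bhaduri et al., 2025) is closest to our aim. It gives approximately exchangeable copies in parametric models, whereas ours are exact under a nonparametric null.

**Tests for Bounded Means.** A single fixed, bounded mean difference can already be tested efficiently with finite-sample level at most $\alpha$ (Romano and Wolf, 2000; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). These methods produce no copies and do not calibrate an arbitrary statistic.

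**Borrowed Ideas.** Drawing copies from a randomized intermediate state goes back to Besag and Clifford (1989), and conditioning on randomized data also underlies data fission (Leiner et al., 2025). Cook et al. (2006) use the exchangeability of a prior draw with posterior draws. The product in our posterior is the dual likelihood of Mykland (1995), and also the wealth process of Waudby-Smith and Ramdas (2024). Our lower bound uses the perturbations of Paninski (2008). It also uses the difficulty of inventing unseen support points, familiar from sample amplification (Axelrod et al., 2020).

## 2 GENERAL RESAMPLING FRAMEWORK

**Problem Setting.** The dataset $\mathcal D$ consists of four independent i.i.d. samples:

- *Labeled data:* $\mathcal L_{XV}$ of size $n_1$ from $P_{XV}$, and $\mathcal L_{YW}$ of size $n_2$ from $P_{YW}$.
- *Unlabeled data:* $\mathcal U_V$ of size $m_1$ from $P_V$, and $\mathcal U_W$ of size $m_2$ from $P_W$.

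All variables take values in Euclidean spaces, and we test $H_0:P_X=P_Y$. For simplicity, let $(n_1,n_2,m_1,m_2)=n(a_1,a_2,a_3,a_4)$ for fixed positive integers $a_1,\dots,a_4$ with sum $a$.

**Definition 2.1.** A *resampling scheme of cost $r$* is a randomized map from $\mathcal D$ to finite datasets $\mathcal D_0,\dots,\mathcal D_B$, each with the same four parts, such that $\mathcal D_0$ is obtained from $\mathcal D$ by deleting at most $r$ observations. It is *exact* if $(\mathcal D_0,\dots,\mathcal D_B)$ is exchangeable under every null distribution.

The copies $\mathcal D_1,\dots,\mathcal D_B$ are unrestricted. They may relabel, impute or synthesize observations.

Let $T$ be any statistic, possibly depending on independent auxiliary data such as an estimated witness function. Write $T_b=T(\mathcal D_b)$ and define
$$
p=\frac{\#\{b:T_b>T_0\}+U\,\#\{b:T_b=T_0\}}{B+1}, \tag{1}
$$
where $b$ ranges over $0,\dots,B$ and $U$ is an independent uniform variable on $(0,1)$.

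### 2.1 Resampling Procedure

Divide the data into i.i.d. blocks $Z_1,\dots,Z_n$, each containing $a_1,\dots,a_4$ observations from the four samples. We write $P$ for the law of a block and $P\psi=\mathbb E\psi(Z)$. For functions $f,g,h$, define the *contrast*
$$
\psi_{f,g,h}(Z)=\operatorname{av}_{\mathcal L_{XV}}\{f(X)-g(V)\}+\operatorname{av}_{\mathcal U_V}g(V)-\operatorname{av}_{\mathcal L_{YW}}\{f(Y)-h(W)\}-\operatorname{av}_{\mathcal U_W}h(W),
$$
where the averages are taken within the block. Its mean is $\mathbb Ef(X)-\mathbb Ef(Y)$, which is zero under $H_0$. For a collection of blocks $\mathcal D'$, put
$$
S_\psi(\mathcal D')=n^{-1/2}\sum_{Z\in\mathcal D'}\psi(Z).
$$
The numerator of the oracle statistic of Lee et al. (2026) is $n^{-1/2}S_\psi(\mathcal D)$ with
$$
g(v)=\tfrac{m_1}{n_1+m_1}\mathbb E[f(X)\mid V=v],\qquad h(w)=\tfrac{m_2}{n_2+m_2}\mathbb E[f(Y)\mid W=w]. \tag{2}
$$

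**Key idea.** We plant a small random signal by deleting blocks with probabilities that depend on a random contrast $\theta_0$. Under the null, the overall deletion probability does not depend on $\theta_0$. The posterior of $\theta_0$ given the surviving blocks is then completely known.

Undoing $\theta_0$ by a second thinning returns a random subsample of the data. Undoing a fresh posterior draw returns an exchangeable copy. Under a local alternative, the posterior treats the real signal as part of the planted one, so the real signal is removed from the copies.

**Construction.** A *dictionary* is a list of contrasts $\psi_1,\dots,\psi_J$, chosen independently of $\mathcal D$, with $\sum_j|\psi_j|\le1$ pointwise. Given $a\le r\le an$, let $\ell=\lfloor r/a\rfloor$ and $\epsilon=\ell/(4n)\le1/4$. For $\xi\in[-1,1]^J$, set
$$
\theta_\xi=\epsilon\sum_{j=1}^J\xi_j\psi_j,\qquad \rho(\xi)=\prod_{j=1}^J\cos^2(\pi\xi_j/2).
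$$
Then $|\theta_\xi|\le\epsilon$, and $\rho$ is a probability density. We abbreviate $\theta_b=\theta_{\xi^{(b)}}$. All coin flips below are independent.

1. **Tilt.** Draw $\xi^{(0)}\sim\rho$. Keep block $i$ with probability $\{1+\theta_0(Z_i)\}/(1+\epsilon)$. Let $K$ be the set of kept indices and $\mathcal K=(K,(Z_i)_{i\in K})$.
2. **Redraw.** Draw $\xi^{(1)},\dots,\xi^{(B)}$ independently from the density proportional to
$$
\rho(\xi)\prod_{i\in K}\{1+\theta_\xi(Z_i)\}. \tag{3}
$$
3. **Untilt.** For $b=0,\dots,B$, form $\mathcal D_b^\circ$ by keeping each block $i\in K$ with probability $(1-\epsilon)/\{1+\theta_b(Z_i)\}$.
4. **Enforce the budget.** If $|K|<n-\ell$, return $\mathcal D_b=\mathcal D$ for all $b$. Otherwise return $\mathcal D_b=\mathcal D_b^\circ$ if it has at least $n-\ell$ blocks, and $\mathcal D_b=(Z_i)_{i\in K}$ if it does not.

### 2.2 Finite-Sample Guarantees

Both results in this subsection hold for any block law $P$ with $P\psi_1=\dots=P\psi_J=0$. In particular, they hold under every null.

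**Theorem 2.2.** *The scheme has cost $r$, and its output is exchangeable. For every statistic $T$, the p-value (1) is uniform on $(0,1)$. Moreover:*

1. *$\mathcal D_0^\circ,\dots,\mathcal D_B^\circ$ are conditionally i.i.d. given $\mathcal K$.*
2. *Given its size, each $\mathcal D_b^\circ$ is an i.i.d. sample from $P$.*
3. *$\mathbb P(\mathcal D_b\ne\mathcal D_b^\circ)\le e^{-\ell/6}$ for each $b$.*

The statistic may fit regressions, select kernels and overfit freely, provided it is recomputed on each copy.

Identical copies would also be exchangeable, so we must show that ours vary enough. Let $d_W$ denote the Wasserstein-1 distance.

**Theorem 2.3.** *Let $\psi=\sum_jc_j\psi_j$ and $\sigma^2=P\psi^2$. For every $b$,*
$$
\mathbb E\,d_W\Bigl(\mathrm{Law}\{S_\psi(\mathcal D_b^\circ)\mid\mathcal K\},\,N(0,\sigma^2)\Bigr)\le3\sigma\sqrt\epsilon+\frac{7\|c\|_2}{\epsilon\sqrt n}.
$$

When $n^{-1/2}\ll\epsilon\ll1$, two copies share almost all their observations. Nevertheless, their values of $S_\psi$ are nearly independent.

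**Remark 2.4.** The density (3) is log-concave. If direct sampling is inconvenient, the parallel method of Besag and Clifford (1989), started at $\xi^{(0)}$, preserves exchangeability however slowly the chain mixes. The proof of exchangeability also works for independent blocks of unequal composition, so exactness does not require proportional sample sizes.

## 3 EXACT SEMI-SUPERVISED KERNEL TESTS

Suppose $T(\mathcal D)$ has a continuous limiting null distribution function $F$. An oracle that knows $F$ and deletes nothing would report $1-F(T(\mathcal D))$. We call a scheme *lossless* for $T$ if, under the null,
$$
p-\{1-F(T(\mathcal D))\}\overset{P}{\longrightarrow}0. \tag{4}
$$
The two level-$\alpha$ tests then disagree with vanishing probability under the null, and hence under every contiguous alternative.

### 3.1 Test Statistics

We call $T$ *regular* at a fixed null $P$ if it satisfies the following condition.

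**Assumption 3.1 (Regularity).** There exist

- a contrast $\Psi=\psi_{f,g,h}$, where $f,g,h$ are square-integrable with values in a separable Hilbert space,
- auxiliary random elements $\zeta_n\overset{D}{\to}\zeta$ in a Polish space, independent of $\mathcal D$, and
- a measurable real function $\tau$,

with the two properties below. Here $G$ is a centered Gaussian element, independent of $\zeta$, with the covariance $\Sigma$ of $\Psi(Z)$.

(i) If $\mathcal D'$ consists of $n'$ i.i.d. blocks and $n'/n\to1$, then $T(\mathcal D')=\tau(S_\Psi(\mathcal D'),\zeta_n)+o_P(1)$.

(ii) The function $\tau$ is almost surely continuous at $(G,\zeta)$. Given $\zeta$, the variable $\tau(G,\zeta)$ has a continuous distribution function $F$ that does not depend on $\zeta$.

For examples, fix a bounded continuous kernel $k$ such that $k(X,\cdot)$ is not almost surely constant. Take $f(x)=k(x,\cdot)$, and define $g,h$ by (2).

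**xssMMD.** Let $\zeta_n=\sqrt n\,\widehat f$, where $\widehat f$ is the witness estimated from a separate sample, and let $\tau(s,\zeta)=\langle s,\zeta\rangle/\langle\Sigma\zeta,\zeta\rangle^{1/2}$. Suppose the mean squared errors of the cross-fitted regressions are negligible relative to the variance of the witness. Then (i) is the equivalence with the oracle statistic shown by Lee et al. (2026, proof of Theorem 3.4, Steps 2–3). Property (ii) holds with $F=\Phi$, because $\langle\Sigma\zeta,\zeta\rangle\ge\mathrm{Var}\{\zeta(X)\mid\zeta\}/(a_1+a_3)>0$ almost surely.

**Quadratic semi-supervised MMD.** Let $T=\|n^{-1/2}\sum_i\psi_{f,\widehat g,\widehat h}(Z_i)\|^2$, where $\widehat g,\widehat h$ are $L_2$-consistent and cross-fitted over two folds of blocks. Given the training fold, the errors $\psi_{0,\widehat g-g,\widehat h-h}(Z_i)$ are i.i.d. and centered, with second moment $o_P(1)$. Hence $T$ is regular with $\tau(s)=\|s\|^2$. Here $F$ is a weighted chi-squared law that depends on the unknown distribution.

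### 3.2 Theoretical Analysis

For a set $C$, call $\psi_{1_C,0,0}$, $\psi_{0,1_C,0}$ and $\psi_{0,0,1_C}$ *indicator contrasts*. Each is bounded by one. We consider three dictionaries.

- *Universal.* Enumerate the indicator contrasts of countable algebras generating the Borel sets of the response space and the two covariate spaces. Multiply the $j$th by $2^{-j}$, and keep the first $J$.
- *Histogram.* Partition each of the three spaces into at most $d$ cells. Use the indicator contrasts of the cells, divided by $6$.
- *Single.* Use only $\psi/\|\psi\|_\infty$, for one bounded contrast $\psi$.

**Theorem 3.2.** *Let $B\to\infty$ and $r=o(n)$. In parts (b) and (c), take $T=S_\psi/\sigma$ with $\sigma^2=\mathrm{Var}\,\psi(Z)$, and $F=\Phi$.*

*(a) If $J\to\infty$ and $r/\sqrt n\to\infty$, the universal scheme is lossless for every regular statistic at every fixed null.*

*(b) If $r/\sqrt{nd}\to\infty$, the histogram scheme is lossless along every sequence of nulls and contrasts $\psi=\psi_{f,g,h}$ such that $f,g,h$ are constant on cells and bounded by one, and $\liminf\sigma>0$.*

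*(c) If $r\sigma/(\sqrt n\|\psi\|_\infty)\to\infty$, the single-contrast scheme satisfies (4) along every sequence of distributions, null or not, for which $\sqrt n\,\mathbb E\psi(Z)/\sigma$ is bounded.*

The scheme in (a) does not depend on the kernel, the learner or the distribution. Part (c) covers the version of xssMMD in which the regressions, like the witness, are fitted on separate data. There the dimension and the kernel may change with $n$, and the regressions need not be consistent.

**Remark 3.3.** These are statements about local power. To guarantee consistency against fixed alternatives as well, run our test at level $\alpha-\alpha_n$ and a consistent supervised permutation test at level $\alpha_n$, with $\alpha_n\to0$ slowly. Rejecting when either test rejects has level at most $\alpha$ and the same power against contiguous alternatives.

## 4 THE PRICE OF EXCHANGEABILITY

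Fix any null $P$ such that $P_{XV}$ has a Lebesgue density, and let $N_1=n_1+m_1$. For an even $d\le N_1$, partition the response space into cells $C_1,\dots,C_d$ of equal $P_X$-probability. For $\omega\in\{-1,1\}^{d/2}$ and $0<\delta\le\sqrt{N_1}/2$, define an alternative $Q_\omega$ by
$$
s_\omega=\sum_{j=1}^{d/2}\omega_j(1_{C_{2j-1}}-1_{C_{2j}}),\qquad \frac{dQ_{XV}}{dP_{XV}}(x,v)=1+\frac{\delta s_\omega(x)}{\sqrt{N_1}},\qquad Q_{YW}=P_{YW}.
$$
By the central limit theorem, the oracle test based on $\psi_{s_\omega,0,0}$ has limiting power
$$
\Phi(z_\alpha+c_0\delta),\qquad z_\alpha=\Phi^{-1}(\alpha),\quad c_0=\{(a_1+a_3)(a_1^{-1}+a_2^{-1})\}^{-1/2}. \tag{5}
$$

**Theorem 4.1.** *Consider any exact scheme of cost $r$, with any $B$. Let $\beta_\omega$ be the supremum of $Q_\omega(p\le\alpha)$ over all statistics $T$, which may depend on $P$ and $\omega$.*

*(a) For every $\omega$, with $\lambda=8\delta r/\sqrt{N_1}$,*
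$$
\beta_\omega\le\min\{\alpha e^{\lambda},\ 1-(1-\alpha)e^{-\lambda}\}.
$$

*(b) With $\kappa=r/\sqrt{N_1d}$,*
$$
\min_\omega\beta_\omega\le\alpha+4e^{\delta^2/2}(\delta\kappa^{1/3}+\delta^2\kappa).
$$

By part (a), cost $o(\sqrt n)$ leaves no power beyond $\alpha$ against these alternatives. Together with Theorem 3.2(a), it gives a necessary and sufficient condition.

**Corollary 4.2.** *There is a sequence of exact schemes of cost $r_n$ that is lossless for all regular statistics at all fixed nulls if and only if $r_n/\sqrt n\to\infty$.*

Part (b) matches Theorem 3.2(b). For $d=o(n)$, cost $r\gg\sqrt{nd}$ attains the power (5) for every $\omega$, whereas cost $r\ll\sqrt{nd}$ has trivial power for some $\omega$. Taking $d\asymp n$ shows that no scheme of cost $o(n)$ serves all bounded witnesses uniformly. Supervised permutation does so at no cost, and this property cannot be restored.

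## 5 DISCUSSION

Exact resampling inference is available for semi-supervised two-sample testing after deleting a vanishing fraction of the data. Theorems 2.2 and 2.3 use only that the dictionary is bounded and centered. They therefore also apply to $k$-sample problems, to equality of marginals in paired data, and to the mean of a bounded variable.

The results here are theoretical, and we report no simulations. For a fixed contrast, the bound in Theorem 2.3 is of order $n^{-1/6}$ after optimizing $\epsilon$, so the loss of power may be appreciable in small samples. The best second-order rate remains open, as does the exact power envelope when $r/\sqrt n$ converges to a positive constant.

## A Proof of Main Results

Write $O=(\mathcal D_0,\dots,\mathcal D_B)$, and let $O^{(b)}$ be $O$ with entries $0$ and $b$ interchanged. Let $\phi(O)$ be the probability that $p\le\alpha$, averaging over $U$ and the auxiliary data. For fixed values $T_0,\dots,T_B$, formula (1) is uniform on $(0,1)$ if the role of index $0$ is given to a uniformly chosen index. Hence
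$$
\frac1{B+1}\sum_{b=0}^B\phi(O^{(b)})=\alpha. \tag{6}
$$

### A.1 Proof of Theorem 2.2

Given $\xi^{(0)}=\xi$, the blocks are processed independently. A block is kept with value in $dz$ with probability $\{1+\theta_\xi(z)\}P(dz)/(1+\epsilon)$. It is deleted with probability
$$
\frac{\epsilon-P\theta_\xi}{1+\epsilon}=\frac{\epsilon}{1+\epsilon}.
$$
Thus the law of $\mathcal K$ given $\xi$ has density $\prod_{i\in K}\{1+\theta_\xi(Z_i)\}$ with respect to its law at $\xi=0$.

By Bayes' rule, (3) is the conditional law of $\xi^{(0)}$ given $\mathcal K$. So $\xi^{(0)},\dots,\xi^{(B)}$ are conditionally i.i.d. Step 3 applies the same randomized map to each pair $(\mathcal K,\xi^{(b)})$, which proves claim 1.

The event $\{|K|\ge n-\ell\}$ is determined by $\mathcal K$. On this event the outputs of Step 4 are conditionally i.i.d., and off it they are equal. The output is therefore exchangeable, and (6) gives $\mathbb E\phi(O)=\alpha$ for every $\alpha$. Step 4 also ensures that $\mathcal D_0$ lacks at most $a\ell\le r$ observations.

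Given $(\mathcal D,\theta_0)$, the blocks enter $\mathcal D_0^\circ$ independently, each with probability
$$
\frac{1+\theta_0(Z_i)}{1+\epsilon}\cdot\frac{1-\epsilon}{1+\theta_0(Z_i)}=\frac{1-\epsilon}{1+\epsilon}. \tag{7}
$$
This does not depend on the data, which proves claim 2 for $b=0$, and hence for every $b$.

The number of blocks missing from $\mathcal D_b^\circ$ is binomial with mean at most $2\epsilon n=\ell/2$. Step 4 changes $\mathcal D_b^\circ$ only if this number exceeds $\ell$. The Chernoff bound gives claim 3. ∎

### A.2 Proof of Theorem 2.3

It suffices to take $b=0$. The case $\sigma=0$ is trivial, so by scaling assume $\sigma=1$. Note that $\|\psi\|_\infty\le\max_j|c_j|\le\|c\|_2$.

**Step 1: Integration by parts in the posterior.** Let $\partial=(\epsilon\sqrt n)^{-1}\sum_jc_j\,\partial/\partial\xi_j$, so that $\partial\theta_\xi=\psi/\sqrt n$. Define
$$
A=\frac1{\sqrt n}\sum_{i\in K}\frac{\psi(Z_i)}{1+\theta_\xi(Z_i)},\qquad
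I=\frac1n\sum_{i\in K}\frac{\psi(Z_i)^2}{\{1+\theta_\xi(Z_i)\}^2},\qquad
R=-\frac{\pi}{\epsilon\sqrt n}\sum_jc_j\tan\frac{\pi\xi_j}2 .
$$
Applying $\partial$ to the logarithm of (3) gives $A+R$, and $\partial A=-I$. The density (3) vanishes on the boundary of the cube. Evaluating at $\xi=\xi^{(0)}$ from now on, we obtain for every $C^1$ function $u$
$$
\mathbb E[(A+R)u(A)-Iu'(A)\mid\mathcal K]=0. \tag{8}
$$

For a 1-Lipschitz function $\varphi$, Stein's equation $u'(x)-xu(x)=\varphi(x)-\int\varphi\,d\Phi$ has a solution with $\|u\|_\infty\le2$ and $\|u'\|_\infty\le1$ (Chen et al., 2011, Lemma 2.4). By (8),
$$
\mathbb E[u'(A)-Au(A)\mid\mathcal K]=\mathbb E[(1-I)u'(A)+Ru(A)\mid\mathcal K].
$$
Taking the supremum over $\varphi$ and then the expectation gives
$$
\mathbb E\,d_W(\mathrm{Law}(A\mid\mathcal K),N(0,1))\le\mathbb E|I-1|+2\,\mathbb E|R|. \tag{9}
$$

**Step 2: Bounding the two terms.** Under $\rho$, the variables $\tan(\pi\xi_j/2)$ are independent with mean zero and variance one. Hence $\mathbb E|R|\le\pi\|c\|_2/(\epsilon\sqrt n)$.

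Given $\theta_0$, the variable $I$ is an average of $n$ i.i.d. terms, and
$$
\mathbb E[I\mid\theta_0]=P\frac{\psi^2}{(1+\epsilon)(1+\theta_0)}\in[1-2\epsilon,1+2\epsilon],\qquad
\mathrm{Var}(I\mid\theta_0)\le\frac{P\psi^4}{n(1-\epsilon)^4}\le\frac{4\|c\|_2^2}n .
$$
Therefore $\mathbb E|I-1|\le2\epsilon+2\|c\|_2/\sqrt n$.

**Step 3: Comparing $A$ with the statistic.** We have
$$
A-S_\psi(\mathcal D_0^\circ)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)e_i,\qquad e_i=\frac{1\{i\in K\}}{1+\theta_0(Z_i)}-1\{\text{block }i\text{ is in }\mathcal D_0^\circ\}.
$$
By (7), $\mathbb E[e_i\mid Z_i,\theta_0]=\epsilon/(1+\epsilon)$ is constant. So, given $\theta_0$, the summands are i.i.d. and centered.

If block $i$ is in $\mathcal D_0^\circ$, then $|e_i|\le\epsilon/(1-\epsilon)$. If it is in $K$ but not in $\mathcal D_0^\circ$, which has conditional probability at most $2\epsilon$, then $|e_i|\le1/(1-\epsilon)$. Otherwise $e_i=0$. Thus
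$$
\mathbb E[e_i^2\mid Z_i,\theta_0]\le\frac{\epsilon^2+2\epsilon}{(1-\epsilon)^2}\le4\epsilon,
$$
and $\mathbb E|A-S_\psi(\mathcal D_0^\circ)|\le2\sqrt\epsilon$.

Add this bound to (9). The theorem follows because $2\epsilon\le\sqrt\epsilon$ and $2\pi+2\epsilon\le7$. ∎

### A.3 Proof of Theorem 3.2

In every part, $\epsilon\asymp r/n\to0$ and $\ell\to\infty$.

**Step 1: Reduction to two copies.** Following Hoeffding (1952), we show that (4) holds if
$$
T(\mathcal D_0^\circ)-T(\mathcal D)\overset P\to0\quad\text{and}\quad\bigl(T(\mathcal D_1^\circ),T(\mathcal D_2^\circ)\bigr)\overset D\to F\otimes F. \tag{10}
$$
By claim 3 of Theorem 2.2, the circles in (10) may be dropped.

Let $\widehat F(t)=B^{-1}\sum_{b\ge1}1\{T_b\le t\}$. By exchangeability and (10), its first two moments tend to $F(t)$ and $F(t)^2$. Hence $\widehat F(t)\to F(t)$ in probability. The convergence is uniform in $t$, because $\widehat F$ is monotone and $F$ is continuous.

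Up to an error $1/B$, the p-value lies between $1-\widehat F(T_0)$ and $1-\widehat F(T_0-)$. Uniform continuity of $F$ now gives (4).

We also record a consequence of (7). For any centered, square-integrable contrast $\Psi$, real or Hilbert-valued,
$$
\mathbb E\|S_\Psi(\mathcal D_0^\circ)-S_\Psi(\mathcal D)\|^2\le2\epsilon P\|\Psi\|^2,\qquad \mathbb E\|S_\Psi(\mathcal D_b^\circ)\|^2\le P\|\Psi\|^2. \tag{11}
$$

**Step 2: Proof of (a).** Let $\psi$ be a finite linear combination of the enumerated contrasts. For all large $J$, it has a coefficient vector of fixed norm. Theorem 2.3 gives
$$
\mathbb E[e^{\mathrm iS_\psi(\mathcal D_b^\circ)}\mid\mathcal K]\overset P\to e^{-P\psi^2/2}. \tag{12}
$$
Simple functions over a generating algebra are dense in $L_2$. The second bound in (11) therefore extends (12) to every $\psi_{f,g,h}$ with real, square-integrable $f,g,h$.

Let $\Psi$ be as in Assumption 3.1. The Hilbert-space central limit theorem and (11) give
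$$
(S_\Psi(\mathcal D),S_\Psi(\mathcal D_0^\circ))\overset D\to(G,G).
$$
In particular, the pair $(S_\Psi(\mathcal D_1^\circ),S_\Psi(\mathcal D_2^\circ))$ is tight. Apply (12) to the real contrasts $\langle\Psi,x\rangle$ and use conditional independence. The characteristic functional of the pair then converges to that of $(G,G')$, where $G'$ is an independent copy of $G$. So the pair converges in law to $(G,G')$. Both limits hold jointly with $\zeta_n$, by independence.

Given its size, which is $n(1+o_P(1))$, each $\mathcal D_b^\circ$ is an i.i.d. sample. Hence Assumption 3.1(i) applies to it. By (ii), the variables $\tau(G,\zeta)$ and $\tau(G',\zeta)$ are independent with law $F$. The continuous mapping theorem yields (10).

**Step 3: Proof of (b).** Here $\psi$ has at most $3d$ coefficients, each bounded by $6$. After division by $\sigma$, the bound in Theorem 2.3 is $O(\sqrt\epsilon+\sqrt{nd}/r)=o(1)$. So the conditional law of $T(\mathcal D_b^\circ)$ tends to $N(0,1)$ in probability. Conditional independence and (11) give (10).

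**Step 4: Proof of (c).** Let $Q$ be the actual block law and $\mu=Q\psi$. Define a block law $P$ by
$$
\frac{dP}{dQ}=1-\frac{\mu(\psi-\mu)}{\sigma^2}.
$$
The assumptions imply $\|\psi\|_\infty=o(\sigma\sqrt n)$, so this density is $1+o(1)$ uniformly. Moreover, $P\psi=0$ and $P\psi^2=\sigma^2(1+o(1))$.

Theorems 2.2 and 2.3 apply under $P$, with $c=\|\psi\|_\infty$. The argument of Step 3 proves (4) under $P$. Finally, $\chi^2(Q\|P)=(1+o(1))\mu^2/\sigma^2=O(1/n)$. Thus $Q^{\otimes n}$ is contiguous to $P^{\otimes n}$, and (4) holds under $Q$. ∎

### A.4 Proof of Theorem 4.1

We refer to $\mathcal L_{XV}$ and $\mathcal U_V$ as group 1. We first show that an exact scheme cannot invent or duplicate observations.

**Lemma A.1.** *Let $P$ be a null such that $P_{XV}$ has a Lebesgue density. For an exact scheme, the following hold almost surely for group 1 of each $\mathcal D_b$:*

1. *Every labeled pair belongs to $\mathcal L_{XV}$.*
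2. *Every covariate is one of the $N_1$ observed covariates of group 1.*
3. *The covariates, labeled and unlabeled together, are distinct.*

*Proof.* Draw i.i.d. triples $(\bar X_j,\bar V_j,\bar W_j)$, $j\le M$, where $(\bar X_j,\bar V_j)\sim P_{XV}$ and, given this pair, $\bar W_j\sim P_{W\mid Y=\bar X_j}$. The uniform laws on the pairs $(\bar X_j,\bar V_j)$ and on the pairs $(\bar X_j,\bar W_j)$ form a null distribution. Generate $\mathcal D$ from it by choosing an independent uniform index for each observation, and run the scheme.

Let $E$ be the event that all these indices are distinct. Then $\mathbb P(E)\to1$ as $M\to\infty$. Given $E$, the pair $(\mathcal D,O)$ has exactly its law under $P$.

Given the triples, exactness implies that $\mathcal D_b$ and $\mathcal D_0$ have the same law. So every group-1 pair in $\mathcal D_b$ is some $(\bar X_j,\bar V_j)$, and every group-1 covariate is some $\bar V_j$. Since the $\bar V_j$ are distinct, $\mathcal D_b$ repeats a group-1 covariate with probability at most $\mathbb P(E^c)$.

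Now condition on $\mathcal D$ and on a choice of distinct indices. The output is conditionally independent of the triples. There are two kinds of unobserved values to consider.

- If $j$ was not used in group 1, the conditional law of $\bar V_j$ is a mixture of laws $P_{V\mid X=x}$, and so has a density.
- If $j$ was used in $\mathcal U_V$, the conditional law of $\bar X_j$ is $P_{X\mid V=\bar V_j}$, which also has a density.

Almost surely, none of these values occurs in the finite output. This proves claims 1 and 2. Under $P$, claim 3 fails with probability at most $\mathbb P(E^c)/\mathbb P(E)$, and we let $M\to\infty$. ∎

**Step 1: Each copy comes from a nearby null dataset.** Work under $P$, and let $\nu(\cdot\mid o)$ be the conditional law of $\mathcal D$ given $O=o$. Given $(\mathcal D,O)$, draw $\mathcal D^{(b)}\sim\nu(\cdot\mid O^{(b)})$. By exactness,
$$
(\mathcal D^{(b)},O^{(b)})\overset{D}{=}(\mathcal D,O). \tag{13}
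$$
Thus $\mathcal D^{(b)}$ has the law of $\mathcal D$, and $\mathcal D_b$ is obtained from it by at most $r$ deletions. Suppose $r'$ labeled and $r''$ unlabeled observations of group 1 are deleted.

By Lemma A.1, the $n_1-r'$ group-1 pairs of $\mathcal D_b$ are distinct members of $\mathcal L_{XV}$. By distinctness, at most $r'$ of its $m_1-r''$ unlabeled group-1 covariates come from $\mathcal L_{XV}$. The others lie in $\mathcal U_V$.

Hence $\mathcal D$ and $\mathcal D^{(b)}$ share at least $N_1-2r'-r''\ge N_1-2r$ observations of group 1, with the same labeled or unlabeled status. Their symmetric difference in group 1 has at most $4r$ observations.

**Step 2: Likelihood ratios.** For a labeled pair of group 1, put $\gamma_j(x,v)=1_{C_{2j-1}}(x)-1_{C_{2j}}(x)$. For an unlabeled covariate, put $\gamma_j(v)=\mathbb E[\gamma_j(X,V)\mid V=v]$. In both cases,
$$
\sum_j|\gamma_j|\le1,\qquad\mathbb E\gamma_j=0,\qquad\mathbb E\gamma_j^2\le2/d.
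$$
With $\eta=\delta/\sqrt{N_1}\le1/2$, the likelihood ratio of the data under $Q_\omega$ relative to $P$ is
$$
L_\omega(\mathcal D)=\prod_{z\in\text{group 1}}\{1+\eta\langle\omega,\gamma(z)\rangle\}.
$$
Write $L=L_\omega(\mathcal D)$ and $L_b=L_\omega(\mathcal D^{(b)})$. By (13),
$$
Q_\omega(p\le\alpha)=\frac1{B+1}\sum_{b=0}^B\mathbb E[L_b\,\phi(O^{(b)})]. \tag{14}
$$
The same identity holds for $Q_\omega(p>\alpha)$, with $1-\phi$ in place of $\phi$.

Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, Step 1 gives $|\log(L_b/L)|\le8r\eta=\lambda$. Substitute $L_b\le e^\lambda L$ in (14), and $L_b\ge e^{-\lambda}L$ in its counterpart. Part (a) follows from (6) and $\mathbb EL=1$.

**Step 3: Averaging over directions.** Let $\Gamma(\mathcal D)=\sum_{z\in\text{group 1}}\gamma(z)$ and $\Delta=\Gamma(\mathcal D^{(b)})-\Gamma(\mathcal D)$. Neither depends on $\omega$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, Step 1 gives
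$$
\|\Delta\|_1\le4r,\qquad|\log(L_b/L)-\eta\langle\omega,\Delta\rangle|\le4r\eta^2\le4\delta^2\kappa.
$$
The last inequality uses $d\le N_1$.

Each $\Gamma_j(\mathcal D)$ is a sum of independent centered terms bounded by one, with total variance at most $q=2N_1/d\ge2$. Hence $\mathbb E\Gamma_j^4\le3q^2+q\le4q^2$. The same bound holds for $\mathcal D^{(b)}$, so
$$
\mathbb E\sum_j\Delta_j^4\le\frac d2\cdot16\cdot4q^2=\frac{128N_1^2}d .
$$
By the inequalities of Hölder and Jensen,
$$
\mathbb E\|\Delta\|_2^2\le(4r)^{2/3}\Bigl(\frac{128N_1^2}d\Bigr)^{1/3}\le16N_1\kappa^{2/3}.
$$
For an independent, uniformly distributed $\omega$, it follows that
$$
\{\mathbb E_\omega\mathbb E\log^2(L_b/L)\}^{1/2}\le4\delta\kappa^{1/3}+4\delta^2\kappa. \tag{15}
$$

By (6), (14) and the inequality $(L_b-L)_+\le L_b|\log(L_b/L)|$, every statistic satisfies
$$
Q_\omega(p\le\alpha)\le\alpha+\frac1{B+1}\sum_{b=0}^B\mathbb E\bigl[L_b|\log(L_b/L)|\bigr].
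$$
The right side does not involve $T$, so it bounds $\beta_\omega$. Average over $\omega$ and apply the Cauchy–Schwarz inequality, using (15) and $\mathbb EL_b^2\le(1+\eta^2)^{N_1}\le e^{\delta^2}$. This proves part (b). ∎

### A.5 Proof of Corollary 4.2

If $r_n/\sqrt n\to\infty$, apply Theorem 3.2(a) with cost $\min(r_n,n^{2/3})$.

Otherwise, $r_n\le C\sqrt{N_1}$ along a subsequence, for some constant $C$. Fix a null as in Section 4, with $d=2$ and $\omega=1$. The statistic $S_\psi/\sigma$ with $\psi=\psi_{s_\omega,0,0}$ is regular. For each fixed $\delta$, the alternatives $Q_\omega$ are contiguous to the null, since $\mathbb EL^2\le e^{\delta^2}$.

By (5), a lossless scheme would have limiting type II error $\Phi(z_{1-\alpha}-c_0\delta)$. Theorem 4.1(a) would then give
$$
\Phi(z_{1-\alpha}-c_0\delta)\ge(1-\alpha)e^{-8C\delta}\qquad\text{for all }\delta>0.
$$
The left side has Gaussian decay in $\delta$, so this fails for large $\delta$. ∎
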